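# ON THE EUCLIDEAN PROXIMAL COST OF ℓ_p GEOMETRY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Proximal methods in $\ell_p$ geometry, $1\le p\le2$, find stationary points of $f+r$ with at most logarithmic dependence on the dimension $d$, provided that an $\ell_p$ proximal step counts as one operation. We determine the dimension dependence when $r$ is available only through its ordinary Euclidean proximal map. Up to logarithms, one step of fixed accuracy costs $d^{(2-p)/(2+p)}$ calls. A stationary point of fixed accuracy costs $d^{\alpha}$ calls, where $\alpha=\min\{\frac{2-p}{2+p},\frac{2}{3p+4}\}$. Thus the whole problem is polynomially cheaper than a single step exactly when $p<2/\sqrt3$. For convex $f$ we obtain the sharp joint dependence on dimension and accuracy. At $p=1$ the three exponents are $1/3$, $2/7$ and $1/4$. The upper bounds are deterministic. The lower bounds hold for randomized algorithms, even when $f$ is known and $r$ is the indicator of a subspace.

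## 1 INTRODUCTION

Our subject is the composite problem

$$\min_{x\in\mathbb R^d}\ \Phi(x):=f(x)+r(x),\tag{1}$$

where $f$ is smooth in the $\ell_p$ norm and $r$ is proper, closed and convex. Methods adapted to this geometry (Xie et al., 2025; Anonymous, 2027) move from $x$ by minimizing

$$M(z):=\langle g,z\rangle+r(x+z)-r(x)+\frac1{2t}\|z\|_p^2,\tag{2}$$

where $g$ estimates $\nabla f(x)$. For $p$ near 1, Anonymous (2027) obtains complexities that are polylogarithmic in $d$. That paper solves (2) for $r=0$ and for boxes, and leaves the work for a general $r$ uncounted. Yet a regularizer is usually supplied through its Euclidean proximal map. This raises two questions. How much of the dimension advantage survives when only that map is available? And is solving (2) then the right way to use it?

Standard Euclidean analyses give polynomial bounds. At $p=1$, the proximal gradient method pays a factor $d$, and primal–dual splitting (Chambolle & Pock, 2011) solves (2) to fixed accuracy in $O(\sqrt d)$ calls. For $\ell_p$ regression, the exponent $(2-p)/(2+p)$ is attained with *reweighted* least-squares solves (Adil et al., 2019; Ene & Vladu, 2019). Matrix games have the related complexity $\epsilon^{-2/3}$ (Kornowski & Shamir, 2025; Karmarkar et al., 2026). Projection lower bounds with known $f$ appear in arXiv:2612.32206, which concerns accuracy in Euclidean geometry.

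The closest technique is that of Martínez-Rubio & Guzmán (2026) and Martínez-Rubio et al. (2026). They accelerate first-order methods on small feasible sets by chasing nested convex sets, a problem studied by Bubeck et al. (2020). In view of these works, the exponent for one step is the expected one. Our main finding is that (1) has a different, smaller exponent.

- **Stationarity.** We find the sharp exponent of $d$ for (1) at every $p\in[1,2]$. For convex $f$ the bounds also match in the accuracy. The gain comes from the fact that the gradients of any $\ell_p$-smooth function on an $\ell_p$ ball form a set of small Gaussian width.
- **Splitting and single steps.** We give a splitting method whose gap after $n$ calls is the product of a primal and a dual width, divided by $n^2$, up to a logarithm. It solves (2) at the optimal cost for every convex $r$, without reweighting.

| Task | Exponent of $d$ | At $p=1$ |
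|---|---|---|
| One step (2) | $\frac{2-p}{2+p}$ | $1/3$ |
| Stationary point of (1) | $\min\{\frac{2-p}{2+p},\frac2{3p+4}\}$ | $2/7$ |
| Stationary point, $f$ convex | $\min\{\frac{2-p}{2+p},\frac p{2p+2}\}$ | $1/4$ |

**Organization.** Section 2 fixes the model. Sections 3–4 state the methods and bounds, and Section 5 specializes them. The appendices contain all proofs.

## 2 PRELIMINARIES

Let $d\ge3$ and $p\in[1,2]$. Let $q$ be the conjugate exponent, and put $\delta=1/p-1/2$. The unit $\ell_s$ ball is $B_s$, so $d^{-\delta}B_2\subseteq B_p\subseteq B_2$. A function is *$L$-smooth* if its gradient is $L$-Lipschitz from $\ell_p$ to $\ell_q$ on the whole space.

**Assumption 1 (Smoothness).** *The function $f$ is $L$-smooth.*

**Assumption 2 (Initial gap).** *A point $x_0$ is given with $\Phi(x_0)-\inf\Phi\le\Delta<\infty$.*

A point $x$ is *$\varepsilon$-stationary* if $\operatorname{dist}_q(0,\nabla f(x)+\partial r(x))\le\varepsilon$. Put $\kappa=L\Delta/\varepsilon^2$.

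An algorithm knows $f,p,L,\Delta$ and may compute freely. It learns about $r$ only through *calls*

$$(y,\gamma)\mapsto\operatorname{prox}_{\gamma r}(y):=\arg\min_x\{\gamma r(x)+\tfrac12\|x-y\|_2^2\},\qquad\gamma>0.$$

One call also gives the proximal map of any function obtained from $r$ by translating, rescaling and adding an affine term. Let $\mathcal N$ be the least number of calls with which some randomized algorithm finds an $\varepsilon$-stationary point, with probability at least $2/3$ on every instance. Define $\mathcal N_{\rm cvx}$ likewise for convex $f$.

The letters $c,C$ denote positive absolute constants. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide fixed powers of logarithms, uniformly in $p$. Lower bounds are understood up to an additive absolute constant.

A *body* is a symmetric compact convex set with nonempty interior. For a compact set $A$, write $\sigma_A$ for its support function and $A^\circ$ for its polar. Its Gaussian width is $\operatorname{gw}(A)=\mathbb E\,\sigma_A(G)$, with $G$ standard Gaussian. For real $T\ge1$, define

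$$\mu_T(Y):=\inf\{\operatorname{gw}(A)+\beta\sqrt T:\ Y\subseteq A+\beta B_2\},$$

over symmetric compact convex $A$ and $\beta\ge0$. This quantity is homogeneous, and subadditive under sums and Cartesian products. Also $\mu_n\le\sqrt{n/T}\,\mu_T$ for $n\ge T$.

The $\lceil T\rceil$ largest entries of a vector in $B_p$ have $\ell_1$ norm at most $\lceil T\rceil^{1/2-\delta}$. The other entries have $\ell_2$ norm at most $T^{-\delta}$. Since $\operatorname{gw}(B_1)\le C\sqrt{\log d}$ and $B_q\subseteq d^\delta B_2$,

$$\mu_T(B_p)\le CT^{1/2-\delta}\sqrt{\log d},\qquad \mu_T(B_q)\le d^\delta\sqrt T.\tag{3}$$

## 3 WIDTH-ADAPTED SPLITTING

Algorithm 1 addresses $\min(\varphi+\psi)$, where $\varphi$ is accessed through its proximal map and $\psi$ is known. It uses the cuts of projective splitting (Eckstein & Svaiter, 2008). Queries are chosen by the following variant of the Steiner-point rule of Bubeck et al. (2020).

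**Lemma 1 (Stable selection).** *Let $Q_0$ be a body and $n\ge1$ an integer. There is a rule $s(Q)\in Q$, defined for nonempty closed convex $Q\subseteq Q_0$, such that every chain $Q_0\supseteq\dots\supseteq Q_n$ of such sets satisfies*

$$\sum_{k=1}^n\|s(Q_k)-s(Q_{k-1})\|_2\le C\sqrt{\log 2n}\;\mu_n(Q_0).$$

**Algorithm 1** Width-Adapted Splitting

**Require:** proper closed convex $\varphi,\psi$, bodies $X,W$, accuracy $\eta>0$, budget $n$.

Set $\gamma=\mu_n(X)/\mu_n(W)$ and $Q_0=X\times W$. Take $s$ from Lemma 1 in the coordinates $(x/\sqrt\gamma,\sqrt\gamma\,w)$. For $k=1,\dots,n$:

1. Set $(x,w)=s(Q_{k-1})$.
2. Set $a_k=\operatorname{prox}_{\gamma\varphi}(x-\gamma w)$ and $a_k^*=(x-a_k)/\gamma-w$.
3. Set $b_k=\operatorname{prox}_{\gamma\psi}(x+\gamma w)$ and $b_k^*=(x-b_k)/\gamma+w$.
4. Form the affine function $l_k(x',w')=\langle x'-a_k,a_k^*+w'\rangle+\langle x'-b_k,b_k^*-w'\rangle$, and set $Q_k=Q_{k-1}\cap\{l_k\le-\eta\}$.
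5. If $Q_k=\emptyset$, choose convex weights $\pi_j$ with $\sum_{j\le k}\pi_jl_j\ge-\eta$ on $Q_0$. **Return** $(a,a^*,b,b^*)=\sum_j\pi_j(a_j,a_j^*,b_j,b_j^*)$.

### 3.1 Termination and gap

**Proposition 1 (Primal and dual widths multiply).** *If $\eta n^2\ge C\log(2n)\,\mu_n(X)\mu_n(W)$, then Algorithm 1 returns, and*

$$\varphi(a)+\varphi^*(a^*)+\psi(b)+\psi^*(b^*)+\sigma_X(a^*+b^*)+\sigma_W(a-b)\le\eta.\tag{4}$$

*In particular, if $\mu_T(X)\mu_T(W)\le\Lambda\eta T^2$ for some $T,\Lambda\ge1$, then $n=O(\Lambda T\log(2\Lambda T))$ suffices.*

Bounding both widths through Euclidean radii gives the familiar $1/n$ rate. Each set whose Gaussian width is comparable to its radius gains a further factor $\sqrt n$.

### 3.2 The cost of one step

**Theorem 1 (One step).** *Given $V>0$ with $\min M\ge-V$, and $\eta\in(0,1]$, a point with $M(z)\le\min M+\eta V$ can be found in*

$$\widetilde O\big(d^{\frac{2-p}{2+p}}\,\eta^{-\frac{2p}{2+p}}\big)$$

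*calls. For $\eta\le10^{-5}$, every algorithm that succeeds with probability $2/3$ needs $\Omega(d^{(2-p)/(2+p)})$ calls.*

## 4 STATIONARITY WITHOUT ℓ_p STEPS

The dual variable of (2) can range over a full $\ell_q$ ball, and this makes the step expensive. The gradients of $f$ occupy a much smaller set.

**Proposition 2 (Width of a gradient image).** *Let $e$ be $1$-smooth, not necessarily convex, with $\nabla e(0)=0$. For $R>0$,*

$$\operatorname{gw}\big(\operatorname{conv}(\pm\nabla e(RB_p))\big)\le CR\sqrt d\,\log^{3/2}d.$$

At $p=1$, the enclosing cube $RB_\infty$ has width of order $Rd$. The proof applies Maurey's sampling argument (Pisier, 1981) to the nonlinear map $\nabla e$.

Stationarity requires an exact subgradient, whereas (4) concerns averages. The next result supplies one. It is a constructive form of the Brøndsted–Rockafellar (1965) theorem.

**Proposition 3 (Descent or certificate).** *Let $B$ be a body with $d^{-1}B_2\subseteq B\subseteq2B_2$ and $\mu_T(B)\mu_T(B^\circ)\le\Lambda T^2$, where $T,\Lambda\ge1$. Let $\varphi$ be proper, closed and convex with $\varphi(0)=0$. Then $O(\Lambda T\log(2\Lambda T)\log d)$ proximal calls to $\varphi$ produce one of the following:*

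- *(D) a point $u\in B$ with $\varphi(u)\le-1/4$;*
- *(S) a point $u\in3B$ and a vector $v\in\partial\varphi(u)\cap3B^\circ$.*

Algorithm 2 applies this in a body larger than $B_p$. It adds short Euclidean directions along which $f$ is nearly affine, which shrinks the polar body.

**Algorithm 2** Descent in an Adapted Norm

Set $x=x_0$, $\rho=\varepsilon/(600L)$ and $\tau=160L\rho$. Repeat:

1. Set $g=\nabla f(x)$ and
$$e(u)=\frac{f(x+\rho u)-f(x)-\rho\langle g,u\rangle}{L\rho^2},\qquad\varphi(u)=\frac{r(x+\rho u)-r(x)+\rho\langle g,u\rangle}{\tau\rho}.$$
2. If $p\ge2/\sqrt3$, set $T=d^{(2-p)/(2+p)}$ and $B=B_p$. Otherwise set $T=d^{2/(3p+4)}$, $\theta=T^{-1-\delta}$, $R=\theta d^\delta$, and
$$A=\operatorname{conv}(\pm\nabla e(8RB_p)),\qquad B=B_p+(\theta B_2\cap A^\circ).$$
3. Apply Proposition 3 and set $x\leftarrow x+\rho u$. In case (S), **return** $x$.

**Theorem 2 (Nonconvex stationarity).** *Let $\alpha=\min\{\frac{2-p}{2+p},\frac2{3p+4}\}$. There is an absolute constant $\kappa_0\ge1$ such that, under Assumptions 1–2 and for $\kappa\ge\kappa_0$,*

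$$\widetilde\Omega(d^\alpha)\le\mathcal N\le\widetilde O(\kappa\,d^\alpha).$$

*Algorithm 2 attains the upper bound. For $\kappa_0\le\kappa\le d^2$, the lower bound strengthens to*

$$\widetilde\Omega\Big(\min\big\{(\kappa^pd^{2-p})^{\frac1{2+p}},\ (\kappa^pd)^{\frac2{3p+4}}\big\}\Big).\tag{5}$$

**Theorem 3 (Convex stationarity).** *Under Assumptions 1–2 and for $\kappa_0\le\kappa\le d^2$,*

$$\mathcal N_{\rm cvx}=\widetilde\Theta\Big(\min\big\{(\kappa^pd^{2-p})^{\frac1{2+p}},\ (\kappa d)^{\frac p{2p+2}}\big\}\Big).\tag{6}$$

**Remark 1.** In both theorems, the second exponent of $d$ is smaller than the first exactly when $3p^2<4$. In that range, any method that calls a general-purpose solver for (2) is polynomially suboptimal. This is consistent with Theorem 1, because $\|z\|_p^2$ is not smooth for $p<2$.

**Remark 2.** Only calls to $r$ are counted. For $p<2/\sqrt3$, Algorithm 2 uses the entire gradient image of a ball, and we claim no bound on its arithmetic or gradient cost. Unlike Anonymous (2027), we also use the value of $L$ and smoothness outside $\operatorname{dom}r$. These allowances strengthen the lower bounds.

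## 5 SPECIALIZATIONS

### 5.1 Near-ℓ₁ geometry

Take $p=1$, or the choice $p=1+1/(2\log d)$ of Anonymous (2027). The exponents for these two choices differ by $O(1/\log d)$.

**Corollary 1.** *At fixed, sufficiently fine accuracy, one step costs $\widetilde\Theta(d^{1/3})$ calls and a stationary point costs $\widetilde\Theta(d^{2/7})$. For convex $f$ and $\kappa_0\le\kappa\le d^2$, the cost is $\widetilde\Theta((\kappa d)^{1/4})$.*

Hence logarithmic dimension dependence is impossible with a Euclidean proximal map alone, even without noise. This also applies to the criterion $\mathbb E\operatorname{dist}_q^2\le\varepsilon^2$, which implies $2\varepsilon$-stationarity with probability $3/4$.

### 5.2 Stochastic gradients

For any $p$, Algorithm 2 can be run with $B=B_p$. It then needs only a vector $g$ with $\|g-\nabla f(x)\|_q\le\varepsilon/600$ at each iteration (Appendix B.2).

Suppose an unbiased oracle has $\ell_q$ noise with second moment at most $\sigma_*^2$. Dual-norm averaging (Anonymous, 2027, Lemma 1 and Section 5.1) and the usual median boosting supply all these vectors with high probability from $\widetilde O(\kappa(1+\sigma_*^2/\varepsilon^2))$ samples. The minibatch order $\varepsilon^{-4}$ is therefore retained, up to logarithms, with $\widetilde O(\kappa d^{(2-p)/(2+p)})$ calls. This exponent of $d$ is optimal for $p\ge2/\sqrt3$.

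## 6 CONCLUSION

With only a Euclidean proximal map, $\ell_p$ geometry has a polynomial cost in the dimension for every fixed $p<2$, and we have found its exponent. Imitating the $\ell_p$ step attains this exponent precisely when $p\ge2/\sqrt3$. We have not determined the sharp dependence on $\kappa$ for nonconvex $f$, or whether $d^{2/7}$ is attainable with polynomially many gradient evaluations.

## REFERENCES

D. Adil, R. Kyng, R. Peng, S. Sachdeva. Iterative refinement for $\ell_p$-norm regression. *SODA*, 2019.

Anonymous. On stochastic proximal linesearch methods in $\ell_p$ geometry. Under review, *ICLR*, 2027.

arXiv:2612.32206. The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness, 2026.

K. Ball, E. Carlen, E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, 1994.

M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.

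A. Brøndsted, R. T. Rockafellar. On the subdifferentiability of convex functions. *Proc. AMS*, 1965.

S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, M. Sellke. Chasing nested convex bodies nearly optimally. *SODA*, 2020.

A. Chambolle, T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vision*, 2011.

K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

J. Eckstein, B. F. Svaiter. A family of projective splitting methods for the sum of two maximal monotone operators. *Math. Program.*, 2008.

A. Ene, A. Vladu. Improved convergence for $\ell_1$ and $\ell_\infty$ regression via iteratively reweighted least squares. *ICML*, 2019.

Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 1985.

I. Karmarkar, L. O'Carroll, A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.

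B. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR*, 1977.

G. Kornowski, O. Shamir. The oracle complexity of simplex-based matrix games. *COLT*, 2025.

D. Martínez-Rubio, C. Guzmán. Stable movement for nondual Lipschitz convex optimization: Efficiency and nearly optimal oracle rates. arXiv:2609.20701, 2026.

D. Martínez-Rubio, B. Bullins, C. Guzmán, M. Molina. Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. arXiv:2609.21880, 2026.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

Y. Xie, J. Bi, H. Liu. On tackling high-dimensional nonconvex stochastic optimization via stochastic first-order methods with non-smooth proximal terms and variance reduction. arXiv:2509.13992, 2025.

## A PROOFS FOR THE SPLITTING METHOD

### A.1 Selection and termination

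*Proof of Lemma 1.* Choose $A,\beta$ with $Q_0\subseteq A+\beta B_2$ and $\bar\mu:=\operatorname{gw}(A)+\beta\sqrt n\le2\mu_n(Q_0)$. Define

$$F_Q(g)=\max\Big\{\langle g,u\rangle-\frac n{2\bar\mu}\|v\|_2^2:\ u\in A,\ v\in\beta B_2,\ u+v\in Q\Big\}.$$

This function is convex and Lipschitz. For almost every $g$ the maximizer $(u_Q,v_Q)$ is unique: $u_Q=\nabla F_Q(g)$, and the objective is strictly concave in $v$. Set $s(Q)=\mathbb E[u_Q(G)+v_Q(G)]\in Q$.

Write $u_k,v_k$ for the maximizers at $Q_k$, and put $\phi_k=F_{Q_{k-1}}(G)-F_{Q_k}(G)$. Strong concavity in $v$ and telescoping give

$$\phi_k\ge\frac n{2\bar\mu}\|v_k-v_{k-1}\|_2^2,\qquad Z:=\sum_k\phi_k\le2\sigma_A(G)+\bar\mu/2.$$

Let $\operatorname{rad}$ denote the Euclidean radius. The Gaussian Poincaré inequality gives $\operatorname{Var}\sigma_A(G)\le\operatorname{rad}(A)^2\le\frac\pi2\operatorname{gw}(A)^2$. Hence $\|Z\|_{L^2}\le5\bar\mu$. By Cauchy–Schwarz,

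$$\sum_k\mathbb E\|v_k-v_{k-1}\|_2\le\sqrt{2\bar\mu\,\mathbb EZ}\le4\bar\mu.$$

Gaussian integration by parts gives $\mathbb E(u_{k-1}-u_k)=\mathbb E[G\phi_k]$. For suitable deterministic unit vectors $\xi_k$, therefore,

$$\sum_k\|\mathbb E(u_{k-1}-u_k)\|_2=\mathbb E\sum_k\langle\xi_k,G\rangle\phi_k\le\big\|\max_k|\langle\xi_k,G\rangle|\big\|_{L^2}\|Z\|_{L^2}\le C\sqrt{\log2n}\,\bar\mu.\qquad\square$$

*Proof of Proposition 1.* Use the norm $(\|x\|_2^2/\gamma+\gamma\|w\|_2^2)^{1/2}$. Expanding the cut gives

$$l_k(x',w')=\langle x',a_k^*+b_k^*\rangle+\langle w',b_k-a_k\rangle-\langle a_k,a_k^*\rangle-\langle b_k,b_k^*\rangle.\tag{7}$$

At the query point, $l_k$ equals $\zeta=(\|x-a_k\|_2^2+\|x-b_k\|_2^2)/\gamma$. By the parallelogram law, its gradient has squared dual norm $2\zeta$. At distance $D$ from the query point, $l_k\ge\zeta-\sqrt{2\zeta}D\ge-D^2/2$. So every point of $Q_k$ is at distance at least $\sqrt{2\eta}$ from $s(Q_{k-1})$.

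In the scaled coordinates, $\mu_n(Q_0)\le2\sqrt{\mu_n(X)\mu_n(W)}$. If $Q_n\ne\emptyset$, Lemma 1 gives

$$n\sqrt{2\eta}\le C\sqrt{\log(2n)\,\mu_n(X)\mu_n(W)}.$$

This contradicts the hypothesis when its constant is large enough. Thus some $Q_k$ is empty, and the minimax theorem provides the weights $\pi_j$.

Since $a_j^*\in\partial\varphi(a_j)$, we have $\langle a_j,a_j^*\rangle=\varphi(a_j)+\varphi^*(a_j^*)$, and likewise for $\psi$. Average (7), minimize over $X\times W$, and apply Jensen's inequality to obtain (4). The last assertion follows from $\mu_n(X)\mu_n(W)\le\Lambda\eta nT$ for $n\ge T$. $\square$

### A.2 Squared norms

Let $N$ be the norm with unit ball $B$, and $N_*$ its dual norm. Take $\psi=N^2/2$, $X=B$ and $W=B^\circ$. Define $\operatorname{hub}(s)=s^2/2$ for $0\le s\le1$, and $\operatorname{hub}(s)=s-1/2$ for $s>1$.

The triangle inequality gives $N(b)^2/2+N(a-b)\ge\operatorname{hub}(N(a))$, and similarly for $N_*$. Hence (4) implies

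$$\varphi(a)+\varphi^*(a^*)+\operatorname{hub}(N(a))+\operatorname{hub}(N_*(a^*))\le\eta.\tag{8}$$

Suppose $\varphi(0)=0$, so that $\varphi^*\ge0$, and let $\eta\le1/4$. If either norm in (8) exceeds 1, convexity shows that $u=a/\max\{1,N(a)\}$ satisfies $\varphi(u)\le\eta-1/2$. This is outcome (D). Otherwise $(a,a^*)\in B\times B^\circ$ and

$$\varphi(a)+\tfrac12N(a)^2+\varphi^*(a^*)+\tfrac12N_*(a^*)^2\le\eta.\tag{9}$$

*Proof of Theorem 1, upper bound.* Put $\rho^2=64tV$, and define $\varphi$ by

$$\varphi(u)+\tfrac12\|u\|_p^2=M(\rho u)/(64V)\ge-1/64.$$

Use $B=B_p$ and accuracy $\eta/64$. Outcome (D) is impossible, since the left side would be at most $-1/32$ at $u/4$. Thus (9) holds, and weak duality gives $M(\rho a)\le\min M+\eta V$. By (3), Proposition 1 applies with $T=(d^\delta/\eta)^{1/(1+\delta)}$ and $\Lambda=O(\sqrt{\log d})$. $\square$

*Proof of Proposition 3.* Use $\eta=1/16$ throughout. Put

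$$\operatorname{gap}(u,v)=\varphi(u)+\varphi^*(v)-\langle u,v\rangle,\qquad\rho_j=2^{-j-1}.$$

The first run gives either (D) or, by (9), a pair $(u_0,v_0)\in B\times B^\circ$ with gap at most $\rho_0^2/4$.

Suppose $\operatorname{gap}(u_j,v_j)\le\rho_j^2/4$. Run the method on

$$\varphi_j(a)=\rho_j^{-2}\big[\varphi(u_j+\rho_ja)-\rho_j\langle v_j,a\rangle\big].$$

Its gap at $(a,a^*)$ equals $\rho_j^{-2}\operatorname{gap}(u_j+\rho_ja,\,v_j+\rho_ja^*)$. In particular,

$$\varphi_j(a)+\varphi_j^*(a^*)\ge-\varphi_j^*(0)-\varphi_j(0)\ge-1/4.$$

The two hub terms in (8) then sum to at most $5/16$. So both norms are at most 1, and (9) holds for $\varphi_j$. The pair $(u_{j+1},v_{j+1})=(u_j,v_j)+\rho_j(a,a^*)$ has gap at most $\rho_{j+1}^2/4$. All these pairs lie in $2B\times2B^\circ$.

Stop when $\rho_J\le1/d$. Set $u=\operatorname{prox}_\varphi(u_J+v_J)$ and $v=u_J+v_J-u\in\partial\varphi(u)$. Add the inequalities

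$$\varphi(u_J)\ge\varphi(u)+\langle v,u_J-u\rangle,\qquad\varphi^*(v_J)\ge\langle v_J,u\rangle-\varphi(u).$$

They give $\|u-u_J\|_2^2=\|v-v_J\|_2^2\le\operatorname{gap}(u_J,v_J)\le1/(4d^2)$. The assumed inclusions for $B$ now yield (S). $\square$

## B PROOFS OF THE STATIONARITY UPPER BOUNDS

### B.1 Gradient images

*Proof of Proposition 2.* Fix $z\in RB_p$ and an integer $k\ge1$. Put $R_1=Rd^{1/q}$, so that $z\in R_1B_1$ and $d^\delta R_1=R\sqrt d$. Let $Z_1,\dots,Z_k$ be independent random vertices of $R_1B_1$ with mean $z$, and let $\hat z$ be their average. Define $\bar e(y)=\mathbb E\,e(y+\hat z-z)$.

The increments $(Z_i-z)/k$ are centered and have $\ell_p$ norm at most $2R_1/k$. Adding them one at a time and using the Taylor bound gives $|\bar e-e|\le2R_1^2/k$ everywhere.

A 2-smooth function $\phi$ satisfies $\|\nabla\phi\|_q^2\le4(\phi-\inf\phi)$. Taking $\phi=\bar e-e$ gives

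$$\|\nabla\bar e(z)-\nabla e(z)\|_2\le d^\delta\cdot4R_1/\sqrt k=4R\sqrt{d/k}.$$

Changing one $Z_i$ changes $\nabla e(\hat z)$ by at most $2R\sqrt d/k$ in $\ell_2$. The Efron–Stein inequality, summed over coordinates, gives

$$\mathbb E\|\nabla e(\hat z)-\nabla\bar e(z)\|_2^2\le2R^2d/k.$$

So some realization of $\nabla e(\hat z)$ is within $6R\sqrt{d/k}$ of $\nabla e(z)$. It belongs to a set of at most $(2d)^k$ vectors that does not depend on $z$.

Let $g_j(z)$ be such an approximation for $k=2^j$, where $0\le j\le J=\lceil\log_2d\rceil$, and put $g_{-1}=0$. The difference $g_j-g_{j-1}$ takes at most $(2d)^{2^{j+1}}$ values, each of norm at most $15R\sqrt{d/2^j}$. Therefore

$$\mathbb E\sup_z|\langle G,g_j(z)-g_{j-1}(z)\rangle|\le CR\sqrt{d\log d}.$$

The remainder $\nabla e(z)-g_J(z)$ has norm at most $6R$, so it contributes at most $6R\sqrt d$. Summing over $j$ proves the claim. $\square$

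### B.2 Nonconvex objectives

*Proof of Theorem 2, upper bound.* We first show that

$$B_p\subseteq B\subseteq2B_2,\qquad|e|\le20\ \text{on }4B,\qquad\mu_T(B)\mu_T(B^\circ)\le CT^2\log^2d.\tag{10}$$

For $B=B_p$, this follows from smoothness and (3), since $d^\delta=T^{1+\delta}$. It remains true when $\|g-\nabla f(x)\|_q\le L\rho$, because then $|e|\le8+4$ on $4B_p$.

For $p<2/\sqrt3$, we have $T^{1+\delta}\le d^\delta$, so $R\ge1$. Let $u_1\in B_p$ and $u_2\in\theta B_2\cap A^\circ\subseteq RB_p$. The segment from $4u_1$ to $4u_1+4u_2$ lies in $8RB_p$, so $|\langle\nabla e,u_2\rangle|\le1$ along it. Hence $|e(4u_1+4u_2)|\le8+4$.

Moreover, $B^\circ\subseteq(\theta B_2\cap A^\circ)^\circ\subseteq A+\theta^{-1}B_2$. Since $d^{1/p}=T^{5/2+2\delta}$, we have $R\sqrt d=\sqrt T/\theta=T^{3/2+\delta}$. Proposition 2 and (3) give

$$\mu_T(B^\circ)\le CT^{3/2+\delta}\log^{3/2}d,\qquad\mu_T(B)\le CT^{1/2-\delta}\sqrt{\log d}.$$

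This proves (10). By Proposition 3, each iteration uses $\widetilde O(d^\alpha)$ calls.

In case (D), $\Phi$ decreases by at least $\tau\rho/4-20L\rho^2=20L\rho^2$. This happens at most $18000\kappa$ times.

In case (S), $u+B_p\subseteq4B$, so (10) and the Taylor bound give $\|\nabla e(u)\|_q\le41$. Also $\|v\|_q\le3$, and

$$\tau v+L\rho\nabla e(u)\in\nabla f(x+\rho u)+\partial r(x+\rho u).$$

This vector has $\ell_q$ norm at most $521L\rho\le\varepsilon$. $\square$

### B.3 Convex objectives

*Proof of Theorem 3, upper bound.* Put

$$J=\lceil\log_2(32\kappa d)\rceil,\qquad\varepsilon_1=\frac{\varepsilon}{4J},\qquad K=\frac{L\Delta}{\varepsilon_1^2},\qquad T=\min\big\{(Kd^{2\delta})^{\frac1{2+2\delta}},(Kd)^{\frac1{3+2\delta}}\big\}.$$

Up to logarithms, $T$ is the minimum in (6). We maintain $(x,y,V)$ such that $x$ minimizes $\Phi-\langle y,\cdot\rangle$ to within $V$, starting from $(x_0,0,\Delta)$. Each phase will halve $V$ and move $y$ by at most $2\varepsilon_1$ in $\ell_q$.

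*Setup.* Let $\rho=V/\varepsilon_1$, and define

$$e(u)=\frac{f(x+\rho u)-f(x)-\rho\langle\nabla f(x),u\rangle}V,\qquad\varphi(u)=\frac{r(x+\rho u)-r(x)+\rho\langle\nabla f(x)-y,u\rangle}V.$$

Then $e$ is convex, nonnegative and $K$-smooth. Also $e(0)=\varphi(0)=0$ and $\varphi+e\ge-1$. Let $N$ be the norm with unit ball $B=B_p+T^{-\delta}B_2$. Set

$$\psi=e+N,\qquad A_0=\{e^*\le1\},\qquad W_0=\operatorname{conv}(\pm A_0)+B^\circ.$$

Run Algorithm 1 with $X=2B$, $W=2W_0$ and $\eta=1/12$.

*Cost.* Smoothness gives $A_0\subseteq\sqrt{2K}B_q$. Adding coordinates one at a time gives $\mathbb E\,e(sG)\le Kds^2/2$. Since $\sigma_{A_0}(G)\le(1+e(sG))/s$ for all $s>0$, we get $\operatorname{gw}(A_0)\le\sqrt{2Kd}$. Symmetrizing at most doubles this width, because $0\in A_0$. Finally, $B^\circ\subseteq T^\delta B_2$. Thus

$$\mu_T(W)\le C\sqrt K\min\{d^\delta\sqrt T,\sqrt d\}+CT^{1/2+\delta}\le CT^{3/2+\delta}.$$

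By (3), $\mu_T(X)\le CT^{1/2-\delta}\sqrt{\log d}$. The phase therefore uses $\widetilde O(T)$ calls.

*Progress.* The coercive function $\varphi+\psi$ has a minimizer $u_\circ\in B$, with value $\nu\in[-1,0]$. Choose $w_\circ\in\partial\psi(u_\circ)$ with $-w_\circ\in\partial\varphi(u_\circ)$. We have

$$\psi^*(w)=\min\{e^*(w'):w-w'\in B^\circ\},$$

so $\{\psi^*\le1\}\subseteq W_0$. In particular $w_\circ\in W_0$, because $\psi^*(w_\circ)=-\nu-\varphi^*(-w_\circ)\le1$. The subgradient inequalities give

$$P:=\varphi(a)+\psi(b)-\nu\ge-\sigma_{W_0}(a-b),\qquad P^*:=\varphi^*(a^*)+\psi^*(b^*)+\nu\ge-N_*(a^*+b^*).$$

Together with (4), they show that each of $P$, $P^*$, $\sigma_{W_0}(a-b)$ and $N_*(a^*+b^*)$ is at most $\eta$.

If $\sigma_{W_0}(z)\le1$, then $\psi(z)\le1$. Indeed, $\psi^*\ge0=\psi^*(0)$, so $w/\max\{1,\psi^*(w)\}\in W_0$, and hence $\langle w,z\rangle-\psi^*(w)\le1$ for all $w$.

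Apply this to $z=(1-\eta)(a-b)/\eta$, and put $u=(1-\eta)a=(1-\eta)b+\eta z$. Convexity gives

$$(\varphi+\psi)(u)\le(1-\eta)(\nu+\eta)+\eta\le\nu+3\eta.$$

In particular, $N(u)\le2$. Choose $w'$ attaining $\psi^*(b^*)$, and set $v=a^*+w'$. Then $\|v\|_q\le N_*(v)\le1+\eta$ and $(\varphi+e)^*(v)\le\eta-\nu$. Consequently,

$$(\varphi+e)(u)+(\varphi+e)^*(v)-\langle u,v\rangle\le4\eta+\eta N(u)\le\tfrac12.$$

The next triple is $(x+\rho u,\ y+\varepsilon_1v,\ V/2)$.

*Termination.* After $J$ phases, $\|y\|_q\le\varepsilon/2$ and $V\le\varepsilon^2/(32Ld)$. The gradient of $f$ is $Ld$-Lipschitz in $\ell_2$. Take one Euclidean proximal gradient step on $\Phi-\langle y,\cdot\rangle$, with stepsize $1/(Ld)$.

This step decreases the objective by at least $\frac{Ld}2\|x^+-x\|_2^2$. The objective therefore has a subgradient at $x^+$ of Euclidean norm at most $2Ld\|x^+-x\|_2\le\sqrt{8LdV}\le\varepsilon/2$. Thus $x^+$ is $\varepsilon$-stationary for $\Phi$. $\square$

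## C PROOFS OF THE LOWER BOUNDS

Fix an integer $m$ with $3\le m\le d/100$, and let $n=d-m-1$. Write points as $(s,y,x)\in\mathbb R\times\mathbb R^m\times\mathbb R^n$. Whenever a choice of $m$ below is smaller than 3, the claimed bound is vacuous.

### C.1 A hard subspace

Let $E\subset\mathbb R^n$ be an $m$-dimensional subspace. Call a subspace $\mathcal C\subseteq\mathbb R\times\mathbb R^m\times E$ *admissible* if it contains a vector $z_*=(1,y_*,0)$ with $\|z_*\|_p\le101$.

**Lemma 2.** *For every randomized algorithm using at most $m/51-2$ projections, there is an admissible $\mathcal C$ on which, with probability at least $3/4$, it fails to output a point satisfying*

$$(s,y,x)\in\mathcal C,\qquad\|x\|_2<s\,m^{-1-\delta}/10.\tag{11}$$

*Proof.* We use rotational invariance, in the spirit of Braverman et al. (2020). Let $S$ be a uniformly random subspace of $\mathbb R^m\times E$. Its dimension is $j=m$ under $\mathbb P_1$ and $j=m-1$ under $\mathbb P_0$. Fix $\zeta\in E$ with $\|\zeta\|_2=m^{-1/2-\delta}$, and put

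$$\mathcal C=(\{0\}\times S)+\mathbb R\,(1,0,\zeta).$$

Let $P_S$ be the orthogonal projection onto $S$. Once $P_S(0,\zeta)$ is known, a projection onto $\mathcal C$ costs one query to $P_S$. One more query checks (11). Success is therefore determined by $k\le m/51$ queries.

*The two laws are hard to distinguish.* The span $V_i$ of the first $i$ queries and answers is invariant under $P_S$, and $P_S$ is known on it. We may thus take the next query $u$ to be a unit vector in $V_i^\perp$.

Inductively, $\dim V_i=2i$, and $S\cap V_i^\perp$ is conditionally uniform of dimension $j-i$. The answer is $\beta u+\sqrt{\beta(1-\beta)}\,u'$, where

$$\beta\sim\operatorname{Beta}\Big(\frac{j-i}2,\frac{2m-j-i}2\Big)$$

and $u'$ is an independent uniform unit vector in $V_i^\perp\cap u^\perp$. The plane spanned by $u,u'$ is invariant and meets $S$ in a line. Invariance under rotations fixing $V_{i+1}$ continues the induction.

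Put $a=(m-i)/2$. The relative entropy of this answer under $\mathbb P_1$ with respect to $\mathbb P_0$ is

$$\log\frac{\Gamma(a-\frac12)\Gamma(a+\frac12)}{\Gamma(a)^2}\le\log\frac a{a-\frac12}\le\frac1{m-i-1}.$$

Here we used the symmetry of $\operatorname{Beta}(a,a)$ and the inequality $\Gamma(a+\frac12)^2\le a\Gamma(a)^2$. The total is at most $k/(m-k)\le1/50$. By Pinsker's inequality, the two success probabilities differ by at most $0.1$.

*Under $\mathbb P_0$, success is rarely possible.* The projection of $S$ onto $E$ is a hyperplane with a uniform unit normal $\xi$. Every point of $\mathcal C$ satisfies $\langle\xi,x\rangle=s\langle\xi,\zeta\rangle$. A coordinate of $\xi$ has density at most $\sqrt{m/(2\pi)}$. So $|\langle\xi,\zeta\rangle|\ge m^{-1-\delta}/10$ with probability at least $0.9$, and then no point satisfies (11). It follows that success has probability at most $0.2$ under $\mathbb P_1$.

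*Under $\mathbb P_1$, admissibility is likely.* Identify $E$ with $\mathbb R^m$, and write $S=\{(G_1u,G_2u):u\in\mathbb R^m\}$ with independent square standard Gaussian matrices. Take $y_*=-G_1G_2^{-1}\zeta$.

The norm of a column of $G_2^{-1}$ is the reciprocal distance from one row of $G_2$ to the span of the others. Hence $\|y_*\|_2$ has the law of $\|\zeta\|_2\,\chi_m/\chi_1$, with independent chi variables. With probability at least $0.92$, we have $\chi_m\le5\sqrt m$ and $\chi_1\ge1/20$. On this event, $\|y_*\|_p\le m^\delta\|y_*\|_2\le100$.

Since $0.2/0.92<1/4$, the lemma follows by averaging. $\square$

### C.2 One step

*Proof of Theorem 1, lower bound.* Kashin's (1977) theorem gives a subspace of $\mathbb R^n$ of dimension $\lfloor n/2\rfloor$ on which $\|x\|_1\ge c\sqrt n\|x\|_2$. Choose $E$ inside it. By Hölder's inequality, $\|x\|_p\ge cd^\delta\|x\|_2$ on $E$.

Let $r$ be the indicator of an admissible $\mathcal C$. Take base point $0$, $g=(-1,0,0)$, $t=1$ and $V=1/2$. On $\mathcal C$,

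$$M(z)=-s+\tfrac12\|z\|_p^2\ge-V,\qquad\min M\le-\frac1{2\cdot101^2}.$$

A successful output has $M(z)\le-10^{-5}$. Thus $s\ge10^{-5}$ and $\|x\|_p\le\sqrt{2s}\le Cs$, so $\|x\|_2\le Cd^{-\delta}s$. For $m=\lfloor c\,d^{\delta/(1+\delta)}\rfloor$ with $c$ small, this implies (11). Lemma 2 finishes the proof. $\square$

### C.3 Smooth functions that grow quickly on a subspace

**Lemma 3.** *There are an $m$-dimensional $E\subset\mathbb R^n$ and a $C$-smooth function $\omega\ge1$ such that $\omega(0)=1$, $\|\nabla\omega\|_q\le C$, and $\omega(x)>\sqrt\lambda\,\|x\|_2$ on $E$, where*

$$\lambda=c\min\{d^{2\delta},\,d^{1/p}/\sqrt m\}/\log^2d.$$

*The function $\omega$ can be chosen convex if instead $\lambda=c\min\{d^{2\delta},d/m\}/\log^2d$.*

*Proof.* Let $G_1,G_2$ be independent $n\times m$ standard Gaussian matrices, and put $\ell=\operatorname{gw}(B_p)\le Cd^{1/q}\sqrt{\log d}$. Chevet's inequality (Gordon, 1985) states that, for bounded sets $Y,Y'$,

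$$\mathbb E\sup_{a\in Y,\,b\in Y'}\langle a,G_1b\rangle\le\operatorname{gw}(Y)\operatorname{rad}(Y')+\operatorname{gw}(Y')\operatorname{rad}(Y).$$

Apply it to $(B_p,B_2)$, and then conditionally to $(B_p,G_2^\top B_p)$. Since $\mathbb E\operatorname{gw}(G_2^\top B_p)\le\ell\sqrt m$, we obtain

$$\mathbb E\|G_2^\top\|_{p\to2}\le\ell+\sqrt m,\qquad\mathbb E\|G_1G_2^\top\|_{p\to q}\le\ell^2+2\ell\sqrt m.$$

The least singular value of $[G_1\ G_2]$ is at least $\sqrt n-\sqrt{2m}-t$ with probability at least $1-\exp(-t^2/2)$ (Davidson & Szarek, 2001). Fix a realization in which this value is at least $\sqrt n/2$ and both operator norms are at most four times the displayed bounds.

Let $E$ consist of the minimum-norm solutions of $G_1^\top x=G_2^\top x=u$, as $u$ ranges over $\mathbb R^m$. On $E$,

$$x^\top G_1G_2^\top x=\|G_2^\top x\|_2^2\ge n\|x\|_2^2/8.\tag{12}$$

In the convex case, $\omega(x)=(1+\|G_2^\top x\|_2^2/\|G_2^\top\|_{p\to2}^2)^{1/2}$ has all the required properties.

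In the general case, let $H$ be the symmetric part of $G_1G_2^\top$ divided by $4(\ell^2+2\ell\sqrt m)$. Then $\|H\|_{p\to q}\le1$. Put $\bar q=\min\{q,2\log d\}$, so that $\|\cdot\|_q\le\|\cdot\|_{\bar q}\le2\|\cdot\|_q$. Define

$$h_1(x)=x^\top Hx,\qquad h_2(x)=\|Hx\|_{\bar q}^2,\qquad\omega_0=(1+h_1^2+h_2^2)^{1/4}.$$

The gradient of $\|\cdot\|_{\bar q}^2$ is $2(\bar q-1)$-Lipschitz from $\ell_{\bar q}$ to its dual (Ball et al., 1994). Hence both $h_i$ are $O(\log d)$-smooth. They also satisfy $\|\nabla h_i\|_q\le4\sqrt{h_2}\le4\omega_0$.

As a function of $(h_1,h_2)$, $\omega_0$ has first derivatives $O(\omega_0^{-1})$ and second derivatives $O(\omega_0^{-3})$. The chain rule gives $\|\nabla\omega_0\|_q\le C$, and $\|\nabla^2\omega_0\|_{p\to q}\le C\log d$ almost everywhere. Since $\nabla\omega_0$ is locally Lipschitz, $\omega_0$ is $O(\log d)$-smooth.

Set $\omega(x)=\omega_0(x/\sqrt{\log d})$. This function is $C$-smooth, and $\omega(x)^2>h_1(x)/\log d$. Now (12) gives the stated $\lambda$. $\square$

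### C.4 Stationary points

*Proof of Theorems 2 and 3, lower bounds.* Take $E$ and $\omega$ from Lemma 3, and let $r$ be the indicator of an admissible $\mathcal C$. For $K\ge1$, set

$$f(s,y,x)=\operatorname{hub}\big((\omega(x)-s/K)_+\big).$$

This function does not depend on $\mathcal C$. It is $L_0$-smooth for an absolute constant $L_0\ge1$, and it is convex when $\omega$ is. Also $f\ge0$ and $f(0)=1/2$.

Take $x_0=0$, $\Delta=1/2$ and $\varepsilon=1/(202K)$. Then $\kappa=\kappa_0K^2$ with $\kappa_0=202^2L_0/2$. Rescaling arguments and values gives every triple $(L,\Delta,\varepsilon)$ with this $\kappa$.

Let $z=(s,y,x)$ be $\varepsilon$-stationary. Then $z\in\mathcal C$, and $\partial r(z)=\mathcal C^\perp$ is orthogonal to $z_*$. Therefore

$$\frac1K\min\{1,(\omega(x)-s/K)_+\}=|\langle\nabla f(z),z_*\rangle|\le101\varepsilon=\frac1{2K}.$$

Since $\omega\ge1$, it follows that $s\ge K\omega(x)/2>K\sqrt\lambda\,\|x\|_2/2$. Thus (11) holds whenever

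$$400\,m^{2+2\delta}\le K^2\lambda.\tag{13}$$

Choose $m$ as the integer part of $c/\log d$ times the minimum in (5), or in (6) for convex $f$. For small $c$, substituting the corresponding $\lambda$ verifies (13). The condition $\kappa\le d^2$ ensures $m\le d/100$. Lemma 2 now proves (5) and the lower bound in (6).

Finally, $\mathcal N$ is nondecreasing in $\kappa$. The case $\kappa=\kappa_0$ therefore gives $\mathcal N\ge\widetilde\Omega(d^\alpha)$ for all $\kappa\ge\kappa_0$. $\square$
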